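# Optimal Identity Testing for Rational and Context-Free Stochastic Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

How many strings must one draw from an unknown source to check it against a known stochastic language? For a rational reference, Agarwal, Singh and Thakkar gave a bound that is exponential in a truncation length, and conjectured that the structure of the automaton would yield a sharper one.

We determine the optimal number of samples for every rational stochastic language with non-negative weights, up to factors independent of the distance $\varepsilon$. The answer is governed by the abscissa of convergence $s$ of $\sum_w Q(w)^z$. Apart from logarithmic factors, which we also determine, it is $\varepsilon^{-\max\{2,\,1/(1-s)\}}$ for tolerant testing and $\varepsilon^{-\max\{2,\,(2-s)/(2-2s)\}}$ without tolerance. The proof rests on a sharp Zipf law for automata of arbitrary ambiguity.

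We then classify all probabilistic context-free grammars. Either the same exponents apply, or the sample complexity is $\exp(\Theta(\varepsilon^{-2^d}))$ for an integer $d\ge1$ determined by the components of the grammar.

## 1 Introduction

An identity tester receives samples from an unknown distribution $P$ and decides whether $P$ agrees with a known distribution $Q$ or is $\varepsilon$-far from it. A *tolerant* tester must also accept when $P$ is merely close to $Q$. On a finite domain, both tasks are well understood in terms of the domain size [7, 15, 16].

Automata and grammars define distributions on infinitely many strings, so another parameter must replace the domain size. Agarwal, Singh and Thakkar [1, Theorem 23] choose a length $\theta$ beyond which $Q$ has mass below $\varepsilon/3$ and run a tolerant tester on the shorter strings. They state the sample bound
$$\widetilde\Theta\Big(\frac{\sqrt k}{\varepsilon^2}+\frac{k}{\log k}\Big),\qquad k=|\Sigma|^{\theta+1},$$
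which reappears in [2]. Their first two open problems ask for sharper bounds and for an extension to probabilistic context-free grammars.

In this paper we settle the dependence on $\varepsilon$ in both problems. The relevant parameter is $s=\inf\{z>0:\sum_wQ(w)^z<\infty\}$. In particular:

1. We count the strings of probability at least $1/T$, up to constant factors, for every non-negative weighted automaton with $s>0$ (Theorem 5).
2. We obtain matching upper and lower bounds on the sample complexity for every reference allowed in [1], apart from Dirac distributions, with and without tolerance (Theorem 15). The logarithmic factors can have irrational exponents, and factors of $\log\log(1/\varepsilon)$ can occur.
3. We find the optimal exponent for automata with signed weights, and prove a dichotomy between polynomial and exponential sample complexity for all probabilistic context-free grammars (Theorem 16).
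4. We show that the bound of [1] can be too large by any power of $1/\varepsilon$. For tolerant testing it can also be too small, so it needs a correction (Section 6.3).

Throughout, the reference is fixed and $\varepsilon\to0$. Constants may depend on the reference.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 prove the counting theorems for automata and grammars. Section 6 gives the tester and the main theorems, and Section 7 lists open problems. Two statistical proofs are in the appendix.

## 2 Related Work

We draw on work about rank–frequency laws and about testing against a fixed reference.

### 2.1 Stochastic Languages

Power laws are known for words with independent letters [8]. Bochkarev and Lerner [6] proved them, with logarithmic corrections, for trajectories of Markov chains. In these models the probability of a string is a single product. In an ambiguous automaton or grammar it is a sum over many derivations, which changes both the exponent and the corrections.

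Feng and Lau [11] studied power sums of norms of products of irreducible non-negative matrices, and our treatment of a single component follows their approach. Lemma 2 is a cut-set argument of the kind used by Falconer [10]. Varney and Morris [17] study the related question of how regularly the largest norm of a reducible product grows. The exponents $2^{-j}$ in Lemma 10 are familiar from positive algebraic systems [5]. That lemma concerns derivation trees, and the work in Section 5 lies in passing from trees to strings.

### 2.2 Distribution Property Testing

Valiant and Valiant [16] bound the cost of non-tolerant testing by a truncated $2/3$-quasinorm of the reference. Zhang [19] gives a characterization at every distance and confidence level, and surveys other recent ones. These results take the list of all probabilities as input. They do not say how that list behaves for an automaton or a grammar. Our non-tolerant bounds combine [16] with our counting theorems.

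Tolerant testing is studied in [7, 15]. The closest work to our tester is that of Jiao, Han and Weissman [14], who estimate $\|P-Q\|_1$ optimally for known $Q$. They assume that $\log n$ is at most a constant times the logarithm of a truncated sum $\sum\sqrt{Q(w)}$, which fails here when $s\le1/2$. We adapt their estimator by letting the degree of approximation depend on the string. Our lower bound uses moment matching [14, 18], with priors that allow any fixed ratio between the two distance thresholds.

## 3 Preliminaries and Notation

A *stochastic language* is a probability distribution $Q$ on $\Sigma^*$, where $\Sigma$ is finite. Excluding the empty string, as [1] does, changes nothing below. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the automaton or grammar and on other fixed parameters. We often use $(x+y)^z\le x^z+y^z$ for $0<z\le1$.

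**Definition 1 (Zipf Exponent and Profile).** For a non-negative function $f$ on strings, let
$$N_f(T)=\#\{w:f(w)\ge1/T\},\qquad s(f)=\inf\Big\{z>0:\sum_wf(w)^z<\infty\Big\}.$$
The *Zipf exponent* of $Q$ is $s=s(Q)$. When $s>0$, the *profile* $\ell(x)$ is the maximum of $1$ and the sums $\sum_{|w|=k}Q(w)^s$ for $0\le k\le x$.

We also write
$$\tau(T)=\sum_{Q(w)<1/T}Q(w),\qquad H_z(T)=\sum_{Q(w)\ge1/T}Q(w)^z.$$
Since $N_Q(T)\le T^z\sum_wQ(w)^z$, we always have $N_Q(T)\le T^{s+o(1)}$. Lower bounds will come from the following lemma.

**Lemma 2.** Let $\Gamma$ be a finite alphabet. Suppose $f:\Gamma^*\to[0,\infty)$ decays exponentially with length, is at least $1$ on the empty string, and satisfies $f(uv)\le f(u)f(v)$. If $z=s(f)>0$, then for all $n\ge0$ and $T\ge1$,
$$\sum_{|w|=n}f(w)^z\ge1,\qquad N_f(T)\ge T^z/|\Gamma|.$$

*Proof.* Let $I$ be finite, non-empty and prefix-closed, and put $J=I\Gamma\setminus I$. Every string belongs to $J^*I$. If $\sum_{w\in J}f(w)^z<1$, the same holds for some $z'<z$. Then $\sum_wf(w)^{z'}$ converges, a contradiction. Hence $\sum_{w\in J}f(w)^z\ge1$.

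For the first claim, with $n\ge1$, take $I=\Gamma^{<n}$. For the second, let $I$ consist of the strings all of whose prefixes have value at least $1/T$. Then $1\le|J|T^{-z}\le|\Gamma|N_f(T)T^{-z}$. ∎

## 4 A Zipf Law for Finitary State Models

A stochastic language is *rational* if $Q(w)=\lambda A_w\mu$ for vectors $\lambda,\mu$ and $D\times D$ matrices $A_\sigma$, where $A_w=A_{w_1}\cdots A_{w_n}$. Weights are non-negative unless we say otherwise. This class contains every stochastic regular expression of [1]. We remove states that lie on no accepting path.

### 4.1 Components and the Profile

A *component* is a strongly connected component of the transition graph. A *chain* is a sequence of distinct components, each reachable from the previous one. For sets of states $U,V$, put
$$g_{UV}(w)=\sum_{p\in U,\,q\in V}A_w(p,q).$$
Write $g_U=g_{UU}$, and write $g$ when $U$ contains all states. The function $g_U$ is submultiplicative if $U$ is a component or is closed under successors.

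Since every state lies on an accepting path,
$$Q(w)\lesssim g(w)\lesssim\max_{|u|,|v|<D}Q(uwv).\tag{1}$$
Thus $s(g)=s$ and $\sum_wg(w)<\infty$. The matrix $\sum_\sigma A_\sigma$ therefore has spectral radius below $1$, and $\sum_{|w|=n}g(w)\lesssim\beta^n$ for some $\beta<1$. Hölder's inequality gives $\sum_{|w|=n}g(w)^z\lesssim(|\Sigma|^{1-z}\beta^z)^n$, so $s<1$.

Cutting each path where it changes component gives
$$g(w)\lesssim\sum_{\text{chains }C_1,\dots,C_r}\ \ \sum_{w=w_1\sigma_1\cdots\sigma_{r-1}w_r}\ \prod_ig_{C_i}(w_i),\tag{2}$$
where the $w_i$ are strings and the $\sigma_i$ are letters. Hence $s=\max_Cs(g_C)$.

Paths can also be joined. Suppose the component $F$ is reachable from, or equal to, the component $E$. For all $u,v$ there is a string $x$ with $|x|<D$ such that
$$g_{UV}(uxv)\gtrsim g_{UE}(u)\,g_{FV}(v).\tag{3}$$
To see this, take the largest entry in each factor and connect the two by a shortest path.

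Assume from now on that $s>0$. Call $C$ *dominant* if $s(g_C)=s$, and let $m$ be the largest number of dominant components in a chain. Put
$$Z_{UV}(n)=\sum_{|w|=n}g_{UV}(w)^s,\qquad Z^*_{UV}(n)=\max_{k\le n}Z_{UV}(k),$$
with subscripts abbreviated as for $g$.

**Lemma 3.** If $C$ is dominant, then $Z_C(n)\asymp1$. Otherwise $\sum_nZ_C(n)<\infty$.

*Proof.* The second claim holds by definition, and the lower bound in the first is Lemma 2. Fix $q\in C$ and let $y_q(n)=\sum_{|w|=n}A_w(q,q)^s$. If $y_q(n)>1$, this sum still exceeds $1$ at some exponent $z>s$. Concatenating loops of length $n$ then makes $\sum_wg(w)^z$ diverge, which is impossible. So $y_q(n)\le1$. Closing paths in $C$ into loops at $q$ gives
$$Z_C(n)\lesssim\sum_{k=n}^{n+2D}y_q(k)\lesssim1.\tag{4}$$
∎

**Lemma 4 (Regularity of the Profile).** For $n\ge1$,
$$\ell(2n)\asymp\ell(n)\asymp Z^*(n),\qquad n^{s(m-1)}\lesssim\ell(n)\lesssim n^{m-1}.$$
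If the automaton is unambiguous, then $\ell(n)\asymp n^{m-1}$.

*Proof.* Let $E$ be a component reachable from $C$. We prove $Z^*_{CE}(2n)\lesssim Z^*_{CE}(n)$ for large $n$, by induction on the number of components between $C$ and $E$. Cutting strings in half gives
$$Z^*_{CE}(2n)\le\sum_FZ^*_{CF}(n)Z^*_{FE}(n).$$
By Lemma 3, the terms with $F\in\{C,E\}$ are $O(Z^*_{CE}(n))$. For any other $F$ between them, the induction hypothesis and (3) give
$$Z^*_{CF}(n)Z^*_{FE}(n)\lesssim Z^*_{CF}(n/4)Z^*_{FE}(n/4)\lesssim Z^*_{CE}(n/2+D)\le Z^*_{CE}(n).$$
Summing over $C$ and $E$ yields $Z^*(2n)\lesssim Z^*(n)$. By (1), $\ell(n)\lesssim Z^*(n)\lesssim\ell(n+2D)$, which proves the first claim. The bound $\ell(n)\lesssim n^{m-1}$ follows from (2) and Lemma 3.

For the lower bound, choose states $q_1,\dots,q_m$ in the dominant components of a chain. Fix a path from $q_i$ to $q_{i+1}$, with label $x_i$. For $\mathbf k=(k_1,\dots,k_m)$ define
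$$f_{\mathbf k}(w_1x_1\cdots x_{m-1}w_m)=\prod_iA_{w_i}(q_i,q_i)\qquad(|w_i|=k_i),$$
and let $f_{\mathbf k}$ vanish elsewhere. The times at which a path leaves these components determine $\mathbf k$. So different tuples count different paths, and $g\gtrsim\sum_{\mathbf k}f_{\mathbf k}$.

By (4) and Lemma 3, there are $\Omega(n^m)$ tuples with all $k_i\le n$ and $\sum_wf_{\mathbf k}(w)^s\gtrsim1$. Among them, $\Omega(n^{m-1})$ have the same sum $\sum_ik_i$. The reverse Minkowski inequality $\|\sum f_{\mathbf k}\|_s\ge\sum\|f_{\mathbf k}\|_s$ gives $Z^*(O(n))\gtrsim n^{s(m-1)}$. In an unambiguous automaton the $f_{\mathbf k}$ have disjoint supports, and the bound becomes $n^{m-1}$. ∎

For an unambiguous automaton, $s$ is the infimum of the $z>0$ for which the matrix with entries $\sum_\sigma A_\sigma(p,q)^z$ has spectral radius below $1$. For a general automaton, the proofs of Lemmas 2 and 3, together with exponential decay, give two criteria for $z>0$:

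- $z>s$ if and only if $\sum_{|w|=n}g(w)^z<1$ for some $n$.
- $z<s$ if and only if $\sum_{|w|=n}A_w(q,q)^z>1$ for some $n$ and $q$.

Thus $s$ can be computed to any precision when the weights are rational numbers.

### 4.2 Counting Probable Strings

The profile groups strings by length. Testing requires us to group them by probability.

**Theorem 5 (Zipf Law).** If $Q$ is rational and $s>0$, then $N_Q(T)\asymp T^s\ell(\log T)$ as $T\to\infty$.

*Proof.* By (1) and Lemma 4, it suffices to prove this for $g$. Let $R$ consist of the dominant components and all states reachable from them. Cutting paths where they enter $R$ gives
$$g(w)\le\sum_{w=uv}h(u)\,g_R(v),\tag{5}$$
where $h$ accounts for the part before entry, or for the whole path if it never enters. The function $h$ decays exponentially. Applying (2) to the components outside $R$ shows that $s(h)<s$. Hence $Z^*\lesssim Z_R^*$, and so $Z_R^*\asymp\ell$.

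By (3), every $v$ has a dominant component $C(v)$ with the following property. For each $u$ there is an $x$ with $|x|<D$ and
$$g_R(uxv)\gtrsim g_{C(v)}(u)\,g_R(v).\tag{6}$$

*Lower bound.* Let $n=\lfloor c\log T\rfloor$, with $c$ so small that every non-zero entry of $A_v$ is at least $1/T$ when $|v|\le n$. Choose $k\le n$ with $Z_R(k)=Z_R^*(n)$. For each $v\in\Sigma^k$ with $g_R(v)>0$, Lemma 2 supplies at least $(Tg_R(v))^s/|\Sigma|$ strings $u$ with $g_{C(v)}(u)g_R(v)\ge1/T$. Each string $uxv$ in (6) arises from at most $D$ pairs $(u,v)$. Therefore
$$N_g(O(T))\gtrsim T^sZ_R(k)\asymp T^s\ell(\log T).$$

*Upper bound.* Let $W=\{v:1/T\le g_R(v)<2/T\}$. Its members have length at most some $n=O(\log T)$. If both $v$ and $yv$ lie in $W$, then $g_R(y)>1/2$, so $|y|=O(1)$. Thus any string has $O(1)$ suffixes in $W$.

Apply (6) to every $v\in W$ and every $u$ of length $n-|v|$. Each string is produced $O(1)$ times, so Lemma 3 gives
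$$|W|\,T^{-s}\lesssim\sum_{k=n}^{n+D}Z_R(k)\lesssim\ell(\log T).$$
Summing over dyadic ranges yields $N_{g_R}(T)\lesssim T^s\ell(\log T)$. This holds for all $T>0$, because $g_R$ is bounded.

Finally, if $g(w)\ge1/T$, then some term of (5) is at least $1/(2T(1+|u|)^2)$. Consequently
$$N_g(T)\le\sum_uN_{g_R}\big(2T(1+|u|)^2h(u)\big)\lesssim T^s\ell(\log T)\sum_u(1+|u|)^{2s}h(u)^s.$$
The last sum converges, since $s(h)<s$ and $h$ decays exponentially. ∎

**Proposition 6 (Signed Weights).** If a stochastic language $Q$ is computed by an automaton with real weights, then $s<1$ and $N_Q(T)=T^{s+o(1)}$.

*Proof.* Take a representation of minimal dimension $D$, and let $g(w)=\sum_{p,q}|A_w(p,q)|$. The vectors $\lambda A_u$ with $|u|<D$ span $\mathbb R^D$, as do the vectors $A_v\mu$ with $|v|<D$. So (1) still holds. The sequence $Q(\Sigma^n)$ satisfies a linear recurrence and tends to zero, so it decays exponentially. As before, $g$ decays exponentially and $s<1$. If $s>0$, Lemma 2 and (1) give $N_Q(T)\gtrsim T^s$. If $s=0$, the lower bound is trivial. ∎

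Ambiguity can place the profile strictly between the two bounds of Lemma 4.

**Example 7.** Let $Y_j(w)$ count the occurrences of $a^j$ in $w\in\{a,b\}^*$. Fix $0<s<1$ and $2\le\gamma<2^{1/s}$. A three-state automaton that guesses an occurrence computes $2^{-|w|/s}f(w)$, where $f=\sum_{j\ge1}\gamma^jY_j$. Its $s$-th powers on $\Sigma^n$ sum to $\mathbb Ef^s$, for a uniform string of length $n$.

For $j\le\log_2n$ we have $\mathbb EY_j\asymp n2^{-j}$ and $\operatorname{Var}Y_j\le3\mathbb EY_j$. The Paley–Zygmund inequality gives $\mathbb EY_j^s\gtrsim(n2^{-j})^s$. It follows that
$$\mathbb Ef^s\asymp\Big(n\sum_{j\le\log_2n}(\gamma/2)^j\Big)^s.$$
The lower bound is the reverse Minkowski inequality. For the upper bound, apply Jensen's inequality to the sum over $j\le\log_2n$, and use $Y_j^s\le Y_j$ for larger $j$.

The values $2^{-|w|/s}f(w)$ decay exponentially, so their exponent is $s$ and they can be normalized. The profile has order $(n\log n)^s$ if $\gamma=2$, and $n^{s\log_2\gamma}$ if $\gamma>2$.

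## 5 A Dichotomy for Context-Free Stochastic Languages

We take probabilistic context-free grammars in Chomsky normal form, with rules $X\to YY'$ and $X\to\sigma$. All nonterminals are reachable, and derivations terminate almost surely. Let $Q_X$ be the distribution generated from $X$, and let $Q$ be that of the start symbol.

Components and chains now refer to the graph of nonterminals. For a component $C$, let $M_C(X,Y)$ be the expected number of children labelled $Y$ of a node labelled $X$, for $X,Y\in C$. Termination implies that $M_C$ has spectral radius at most $1$ [3]. We call $C$ *critical* if the radius equals $1$.

**Definition 8 (Depth).** A nonterminal is *thin* if it derives at most one string of each length, and *thick* otherwise. The *depth* $d$ of a grammar is the largest number of thick critical components in a chain.

Everything reachable from a thin nonterminal is thin, so thickness is indeed a property of components.

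**Theorem 9.** If $d\ge1$, then $\tau(T)\asymp(\log T)^{-2^{-d}}$. If $d=0$, then $s<1$ and $N_Q(T)=T^{s+o(1)}$.

The proof occupies the rest of this section. We use the following form of Hölder's inequality. For $0<z<1$, $a>(1-z)/z$ and $x_n\ge0$,
$$\sum_nx_n^z\lesssim\Big(\sum_nx_n(1+n)^a\Big)^z.\tag{7}$$
The same holds for two indices, with weight $(1+n)^a(1+n')^a$.

### 5.1 The Mass of Improbable Strings

**Lemma 10.** Let $U_X$ count the nodes labelled $X$ in the derivation tree. Let $j$ be the largest number of critical components in a chain from the component of the start symbol to that of $X$, both ends included. If $j=0$, then $U_X$ has an exponential tail. Otherwise $\Pr(U_X>x)\asymp x^{-2^{-j}}$.

*Proof.* If $j=0$, the nodes whose labels can reach $X$ form a subcritical branching process with bounded offspring. The total size of such a process has an exponential tail.

In general, put $\phi_Y=1-\mathbb E_Ye^{-tU_X}$, where the derivation starts at $Y$. These quantities tend to zero as $t\downarrow0$, and
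$$\phi_Y=\mathbf 1_{Y=X}(e^t-1)(1-\phi_Y)+\sum_{Y',Y''}\Pr(Y\to Y'Y'')(\phi_{Y'}+\phi_{Y''}-\phi_{Y'}\phi_{Y''}).$$
Within a component $C$ they have a common order $\phi_C$, since each member produces every other with positive probability.

Suppose $C$ reaches $X$. Let $b_C=t$ if $X\in C$. Otherwise let $b_C$ be the largest $\phi_E$ over components $E$ directly below $C$. Multiply the equations by a positive left Perron vector $v$ of $M_C$, with eigenvalue $r$, and add them:
$$(1-r)\sum_{Y\in C}v_Y\phi_Y+\sum_{Y,Y',Y''\in C}v_Y\Pr(Y\to Y'Y'')\phi_{Y'}\phi_{Y''}\asymp b_C.$$
If $r<1$, this gives $\phi_C\asymp b_C$. If $r=1$, some rule has both children in $C$, since otherwise all row sums of $M_C$ would equal $1$ and derivations would never end. In that case $\phi_C\asymp\sqrt{b_C}$.

By induction, $\mathbb E\min(1,tU_X)\asymp t^\alpha$ with $\alpha=2^{-j}$. Taking $t=1/x$ gives the upper bound on the tail. Since $\alpha<1$, that bound implies
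$$t^\alpha\lesssim t\,\mathbb E\min(U_X,x)+\Pr(U_X>x)\le O(tx^{1-\alpha})+\Pr(U_X>x).$$
Taking $t=c/x$ with $c$ small gives the lower bound. ∎

Let $W$ be the generated string and $I=\log(1/Q(W))$, so that $\tau(e^x)=\Pr(I>x)$.

*Upper bound on $\tau$.* The *skeleton* of a tree consists of its thick nodes and the rules applied at them. If there are $B$ thick nodes, the rest consists of at most $B+1$ subtrees, with thin roots $Y_i$ and yields $W_i$. The skeleton and these yields determine $W$. Hence
$$I\le O(B)+\sum_i\log\frac1{Q_{Y_i}(W_i)}.$$
For thin $Y$, Lemma 10 shows that the length of the yield has a finite moment of some positive order. By (7), $s(Q_Y)<1$. So, given the skeleton, the summands above are independent and have a uniformly bounded exponential moment. For a small $c>0$, Chernoff's bound gives
$$\Pr(I>x)\le\Pr(B>cx)+O(e^{-cx}).$$
If $d\ge1$, this is $O(x^{-2^{-d}})$ by Lemma 10. If $d=0$, it decays exponentially, and therefore $s<1$.

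*Lower bound on $\tau$ for $d\ge1$.* Choose a thick $X$ with $j=d$ in Lemma 10. There are trees $t,t'$ rooted at $X$ whose yields are distinct and equally long. They have the same number $k$ of nonterminal nodes. Let $V$ count the nodes whose entire subtree is $t$ or $t'$.

Generate the tree in preorder. Start a trial whenever an $X$ is about to be expanded and no trial is running. End the trial when the subtree completes $t$ or first deviates from it. A trial uses at most $k$ expansions, and completes $t$ with a fixed positive probability given the past. If $U_X>x$, there are at least $x/k$ trials. Thus $\Pr(U_X>x,\ V\le cx)$ is exponentially small for small $c$, and $\Pr(V>x)\gtrsim x^{-2^{-d}}$.

Now replace these $V$ subtrees by blank leaves and condition on the result. Because $t$ and $t'$ have equal size, the subtrees are disjoint, and exchanging one for the other creates or destroys no other occurrence. Each blank is therefore filled independently by $t$ or $t'$, with fixed positive probabilities. Different fillings give different strings. So each string has conditional probability at most $\vartheta^V$, for a constant $\vartheta<1$.

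At most $e^x$ strings have probability at least $e^{-x}$. For a large constant $b$ we obtain
$$\Pr(I>x)\ge(1-e^x\vartheta^{bx})\Pr(V>bx)\gtrsim x^{-2^{-d}}.$$
This proves Theorem 9 for $d\ge1$.

### 5.2 The Power Law at Depth Zero

Let $d=0$ and $\underline s=\liminf_{T\to\infty}\log N_Q(T)/\log T$. Fix $\underline s<z'<z<1$. It remains to show that $\sum_wQ_X(w)^z<\infty$ for every $X$, since this gives $s\le\underline s$. For each $X$ there are fixed $u,v$ with $Q(uwv)\gtrsim Q_X(w)$, so lower bounds on $N_{Q_X}$ transfer to $N_Q$.

We use two classical facts.

- **(F1)** The series $\sum_nQ_X(\Sigma^n)t^n$ is algebraic. The coefficients of an algebraic series with radius of convergence $1$ have the form $n^{-\alpha}(\sum_ic_i\omega_i^n+o(1))$. Here the sum is finite and non-empty, the $c_i$ are non-zero, and the $\omega_i$ are distinct and of modulus $1$ [12, Sections VII.6–VII.7].
- **(F2)** A context-free language with boundedly many strings of each length is a finite union of sets $\{x_1y_1^nx_2y_2^nx_3:n\ge0\}$ [13].

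*Step 1: thin nonterminals.* Let $X$ be thin. If $Q_X(\Sigma^n)$ does not decay exponentially, apply (F1). The sum $\sum_ic_i\omega_i^n$ is bounded and has positive mean square. It is therefore bounded away from zero on a set of positive lower density. Hence $N_{Q_X}(T)\gtrsim T^{1/\alpha}$, and $1/\alpha\le\underline s<z$.

In either case, the length has a finite moment of some order $a>(1-z)/z$. Fix one $a$ that works for all thin nonterminals. By (7), $\sum_wQ_X(w)^z<\infty$.

*Step 2: contexts and markers.* Let $X$ be thick. A *context* is a derivation tree from $X$ with frontier $uXv$, weighted by the product of its rule probabilities. Contexts compose by substitution. Let $G_j(u,v)$ be the total weight of those with $j$ expanded thick nodes, and let $G=\sum_jG_j$. Our aim in Steps 2 and 3 is
$$\sum_{u,v}G(u,v)^z<\infty.\tag{8}$$

Fill the hole with a fixed tree of yield $y$. A node is determined by the interval of the string below it, so $Q_X(uyv)\gtrsim G(u,v)$. A tree obtained from a context counted by $G_j$ has $j+O(1)$ thick nodes and arises at most $j+O(1)$ times. Lemma 10 thus gives $\sum_{u,v}G_j(u,v)\lesssim\beta^j$ for some $\beta<1$. For each fixed $j$ there are finitely many skeletons, so $\sum_{u,v}G_j(u,v)^z<\infty$ by Step 1.

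A *marker* is a string of length at least two that is not a factor of any string derived from a thin nonterminal. Call the left side *marked* if $u$ is a marker for some context, and define this likewise for the right side. A string containing a marker is a marker. We can therefore fix one context $\pi_0$, with frontier $u_0Xv_0$ and weight $c_0$, that has a marker on each marked side.

On an unmarked side, only $O(1)$ strings of each length occur. Indeed, if $u$ occurs there, so do all its powers. By (F2), $u$ is then a factor of a power of one of finitely many fixed strings.

The *trace* of $(u,v)$ is obtained by forgetting the unmarked sides. Let $\bar G_j(\xi)$ be the total $G_j$-weight with trace $\xi$. Condition on the skeleton and on the thin subtrees of the marked sides. The remaining $O(j)$ thin subtrees are independent, and their lengths have finite $a$-th moments. Applying (7) to the lengths of the unmarked sides, separately for each trace, gives
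$$\sum_{u,v}G_j(u,v)^z\le j^{O(1)}\sum_\xi\bar G_j(\xi)^z\qquad(j\ge2).\tag{9}$$

*Step 3: pumping.* Classify traces by the number of occurrences of $u_0$ in $u_0uu_0$ and of $v_0$ in $v_0vv_0$, using only the marked sides. Each of $u,v$ is a concatenation of $O(j)$ letters and thin yields, and no marker fits inside one piece. So there are $O(j^2)$ classes. We claim that for large $j$, each class satisfies
$$\sum_{\xi\text{ in the class}}\big(c_0\bar G_j(\xi)\big)^{z'}\le1.\tag{10}$$

Suppose not. Then some finite set $\mathcal F$ of contexts in the class already violates (10). Let $b_\xi$ be $c_0$ times the total weight of its members with trace $\xi$. Since $j$ is large, $b_\xi<1$. Apply Lemma 2 to the multiplicative function with letter weights $b_\xi$. It gives $\Omega(T^{z'})$ sequences $(\xi_1,\dots,\xi_k)$ with $\prod_ib_{\xi_i}\ge1/T$, and each has $k=O(\log T)$. Constants in this argument may depend on $\mathcal F$.

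For one such sequence, consider all compositions $\pi_0\pi_1\pi_0\cdots\pi_k\pi_0$ in which $\pi_i\in\mathcal F$ has trace $\xi_i$. They are distinct, because counting thick nodes locates the cuts. Their total weight is at least $c_0/T$. Their marked sides coincide, and each unmarked side takes $O(\log T)$ values. Filling the hole therefore produces a string of $Q_X$-probability $\Omega(1/(T\log^2T))$.

This string and $k$ determine the sequence. Suppose the left side is marked and the class prescribes $i$ occurrences. The string begins with $u_0u_1u_0$, and the $i$-th occurrence of $u_0$ locates the end of $u_1$. Restarting at that occurrence recovers $u_2$, and so on. A marked right side is read in the same way from the right.

We have found $\Omega(T^{z'}/\log T)$ strings of probability $\Omega(1/(T\log^2T))$. This contradicts $z'>\underline s$ and proves (10). Now (9) and (10) give $\sum_{u,v}G_j(u,v)^z\le j^{O(1)}\beta^{j(z-z')}$ for large $j$, and (8) follows.

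*Step 4: induction over components.* Let $C$ be the component of $X$, and assume that the sums $\sum_wQ_Y(w)^z$ converge for all $Y$ below $C$. Every tree from $X$ has a node labelled by some $Y\in C$ with no child in $C$. Hence
$$Q_X(w)\le\sum_{Y\in C}\ \sum_{w=uxv}G_{XY}(u,v)\,E_Y(x).$$
Here $G_{XY}(u,v)$ is the weight of trees from $X$ with frontier $uYv$, and $E_Y(x)$ is the probability of deriving $x$ from $Y$ by a first rule with no child in $C$.

By induction, $\sum_xE_Y(x)^z<\infty$. Appending a fixed derivation $Y\Rightarrow^*u'Xv'$ gives $G_{XY}(u,v)\lesssim G(uu',v'v)$. Thus (8) implies $\sum_wQ_X(w)^z<\infty$, which completes the proof of Theorem 9. ∎

## 6 Identity Testing for Stochastic Languages

**Definition 11 (Sample Complexity).** Fix $Q$ and $0\le\rho<1$. Let $n_\rho(\varepsilon)$ be the least number of samples from an arbitrary unknown $P$ with which a tester can meet each of these requirements with probability at least $0.8$:

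- **(Completeness)** If $\|P-Q\|_1\le\rho\varepsilon$, it accepts.
- **(Soundness)** If $\|P-Q\|_1\ge\varepsilon$, it rejects.

The thresholds in the algorithm of [1] correspond to $\rho=3/5$. We assume that $Q$ is not a Dirac distribution. Moving mass $\varepsilon/2$ between two fixed strings of its support gives KL divergence $O(\varepsilon^2)$, so
$$n_\rho(\varepsilon)\ge n_0(\varepsilon)\gtrsim\varepsilon^{-2}.\tag{11}$$

### 6.1 Reducing to Probable Strings

For $\rho=0$ we use the theorem of Valiant and Valiant [16]. For a reference on a finite set, delete the largest entry, and delete the smallest entries up to total mass $\delta$. Let $\Phi(\delta)$ be the $2/3$-quasinorm of what remains. The theorem bounds $n_0(\varepsilon)$ above and below, up to absolute constants, by $\max\{1/\varepsilon,\Phi(c\varepsilon)/\varepsilon^2\}$, with a different absolute constant $c$ in each bound.

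To apply it on $\Sigma^*$, merge a cofinite set of arbitrarily small $Q$-mass into one point. This reduces distances from $Q$ by at most twice that mass. Conversely, alternatives on the finite set lift back by rescaling $Q$ on the merged set. So there is an absolute constant $a_0$ such that, for small $\varepsilon$ and large $T$,
$$\begin{aligned}
\tau(T)\le\varepsilon/a_0&\ \Longrightarrow\ n_0(\varepsilon)\lesssim H_{2/3}(T)^{3/2}/\varepsilon^2,\\
\tau(T)\ge a_0\varepsilon&\ \Longrightarrow\ n_0(\varepsilon)\gtrsim H_{2/3}(T)^{3/2}/\varepsilon^2.
\end{aligned}\tag{12}$$

For $\rho>0$ we estimate $\|P-Q\|_1=2\sum_w(Q(w)-P(w))_+$ term by term. Omitting $w$ costs at most $2Q(w)$, whatever $P$ is. For the retained strings we use the following lemma, proved in the appendix.

**Lemma 12.** There is an absolute constant $C_0>1$ with the following property. For every integer $K\ge1$ and every $\nu\ge1/K$ there is a function $\psi_{\nu,K}$ such that, for all $x\ge0$ and independent $X,X'\sim\operatorname{Poi}(x)$,
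$$|\mathbb E\psi_{\nu,K}(X,X')-(\nu-x)_+|\le C_0\sqrt{\nu/K},\qquad\operatorname{Var}\psi_{\nu,K}(X,X')\le C_0^K\nu.$$

> **Algorithm 1: Tolerant identity tester**
>
> **Input:** $Q$, a number $z\in(s,1)$, parameters $\rho,\varepsilon,n$, and sample access to $P$.
>
> 1. **Degrees:** For $Q(w)>0$, set $K_w=\lceil(1-z)\log(e/Q(w))/\log C_0\rceil$.
> 2. **Truncation:** Keep the finite set $S=\{w:nQ(w)K_w\ge1\}$.
> 3. **Sampling:** Draw two independent batches of $\operatorname{Poi}(n)$ strings. Let $X_w$ and $X'_w$ be the counts of $w$.
> 4. **Estimate:** Compute $\widehat\Delta=\frac2n\sum_{w\in S}\psi_{nQ(w),K_w}(X_w,X'_w)$.
>
> **Output:** Accept if and only if $\widehat\Delta<(1+\rho)\varepsilon/2$.

### 6.2 Correctness and Analysis

**Proposition 13 (Upper Bound).** Suppose $s<1$, and put
$$\mathcal E(n)=\sum_{Q(w)>0}\min\bigg\{Q(w),\sqrt{\frac{Q(w)}{n\log(e/Q(w))}}\bigg\}.$$
There is a $c>0$ such that, for large $n$, $\mathcal E(n)\le c\varepsilon$ implies $n_\rho(\varepsilon)\le4n$.

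*Proof.* A string in $S$ contributes bias at most $2C_0\sqrt{Q(w)/(nK_w)}$. Any other string contributes at most $2Q(w)$. By the choice of $S$, the total bias is $O(\mathcal E(n))$. The counts are independent, so
$$\operatorname{Var}\widehat\Delta\le\frac4n\sum_{w\in S}C_0^{K_w}Q(w)\lesssim\frac1n\sum_wQ(w)^z\lesssim\frac1n\lesssim\mathcal E(n)^2.$$
For small $c$, Chebyshev's inequality puts the error below $(1-\rho)\varepsilon/2$ with probability $0.9$. The batches contain more than $4n$ strings with probability $o(1)$. ∎

The matching lower bound is proved in the appendix.

**Proposition 14 (Lower Bound).** Suppose $0<\rho<1$ and $\sum_w\sqrt{Q(w)}=\infty$. There is a $c>0$ such that, for large $n$ and $T=n\lceil2\log_2n\rceil$,
$$0<\varepsilon\le c\,H_{1/2}(T)/\sqrt T\quad\Longrightarrow\quad n_\rho(\varepsilon)>n/2.$$

**Theorem 15 (Optimal Sample Complexity).** Let $Q$ be a non-Dirac rational stochastic language with non-negative weights, and put $L=\log(1/\varepsilon)$. Then $s<1$, and for every fixed $0<\rho<1$, as $\varepsilon\to0$,
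$$n_\rho(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&s<1/2,\\[2pt] \varepsilon^{-2}\,L\,\ell(L)^2,&s=1/2,\\[2pt] L^{-1}\big(\ell(L)/\varepsilon\big)^{1/(1-s)},&s>1/2.\end{cases}$$
Without tolerance,
$$n_0(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&s<2/3,\\[2pt] \varepsilon^{-2}\big(L\,\ell(L)\big)^{3/2},&s=2/3,\\[2pt] \varepsilon^{-1/2}\big(\ell(L)/\varepsilon\big)^{1/(2-2s)},&s>2/3.\end{cases}$$
Here $L^{s(m-1)}\lesssim\ell(L)\lesssim L^{m-1}$, and $\ell(L)\asymp L^{m-1}$ for unambiguous automata. The lower bounds hold even if $P$ is promised to be rational.

*Proof.* If $s<1/2$, then $\mathcal E(n)\lesssim n^{-1/2}$. If $s<2/3$, then $H_{2/3}$ is bounded. So the first case of each formula follows from (11), (12) and Proposition 13.

In the other cases, Theorem 5 applies. For a large constant $b$ and all large $j$, the number of strings with $b^{-j-1}\le Q(w)<b^{-j}$ has order $b^{js}\ell(j)$. Summing over $j$ and using Lemma 4 gives
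$$\tau(T)\asymp T^{s-1}\ell(\log T),\qquad H_z(T)\asymp\begin{cases}\ell(\log T)\log T,&z=s,\\ T^{s-z}\ell(\log T),&z<s.\end{cases}$$
Each condition in (12) is met by some $T\asymp(\ell(L)/\varepsilon)^{1/(1-s)}$. Substitution gives the formula for $n_0$.

For $\rho>0$ and $s\ge1/2$, take $T$ as in Proposition 14. The same summation gives
$$\mathcal E(n)\lesssim\tau(T)+\sum_{1\le j\le\log_bT}\frac{b^{j(s-1/2)}\ell(j)}{\sqrt{nj}}\asymp\frac{H_{1/2}(T)}{\sqrt T}\asymp\begin{cases}\ell(\log n)\sqrt{(\log n)/n},&s=1/2,\\ \ell(\log n)\,(n\log n)^{s-1},&s>1/2.\end{cases}$$
Let $n$ be a constant $A$ times the claimed rate. For small $\varepsilon$, the right side has order $A^{s-1}\varepsilon$, with implied constants independent of $A$. Proposition 13 applies when $A$ is large, and Proposition 14 when $A$ is small.

The bounds on $\ell$ are Lemma 4. Every alternative used in the lower bounds equals a multiple of $Q$ outside a finite set, and is therefore rational. ∎

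**Theorem 16 (Signed Automata and Grammars).** Let $Q$ be a non-Dirac stochastic language.

1. If $Q$ is given by an automaton with real weights, or by a grammar of depth $0$, then $s<1$ and
$$n_0(\varepsilon)=\varepsilon^{-\max\{2,\frac{2-s}{2-2s}\}+o(1)},\qquad n_\rho(\varepsilon)=\varepsilon^{-\max\{2,\frac1{1-s}\}+o(1)}\quad(0<\rho<1).$$
2. If $Q$ is given by a grammar of depth $d\ge1$, then $\log n_\rho(\varepsilon)\asymp\varepsilon^{-2^d}$ for every $0\le\rho<1$.

*Proof.* For part 1, the case $s=0$ is handled as in Theorem 15. If $s>0$, Proposition 6 or Theorem 9 gives $N_Q(T)=T^{s+o(1)}$. Hence
$$\tau(T)=T^{s-1+o(1)},\qquad H_z(T)=T^{\max\{s-z,0\}+o(1)}.$$
The upper bounds follow by dyadic summation. For the lower bounds, use $H_z(T)\ge T^{-z}N_Q(T)$ and $\tau(T)\ge T^{-1-\delta}(N_Q(T^{1+\delta})-N_Q(T))$, with $\delta>0$ arbitrarily small. Also $\mathcal E(n)\le\tau(n)+H_{1/2}(n)/\sqrt n$. Now apply (11), (12), Proposition 13 and, when $s>1/2$, Proposition 14.

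For part 2, let $\widehat P$ be the empirical distribution of $n$ samples. At most $T$ strings have $Q(w)\ge1/T$. By Cauchy–Schwarz, the estimate $2\sum_w(Q(w)-\widehat P(w))_+$ has expected error at most $2\tau(T)+2\sqrt{T/n}$. Theorem 9 now gives the upper bound.

The same theorem lets us choose $T'<T$, both with logarithm of order $\varepsilon^{-2^d}$, such that $\tau(T)\ge a_0\varepsilon$ and $\tau(T')-\tau(T)\ge\varepsilon$. Then $H_{2/3}(T)\ge\varepsilon(T')^{1/3}$. By (12), $n_\rho(\varepsilon)\ge n_0(\varepsilon)\gtrsim\sqrt{T'/\varepsilon}$. ∎

### 6.3 Trade-offs and Comparison with Length Truncation

In these examples $\Sigma=\{a,b\}$, $0<\rho<1$, and $k$ is the truncated domain size of [1].

1. **The gain can be any power.** Let $Q((ab)^j)=\alpha(1-\alpha)^{j-1}$. Then $s=0$ and $n_\rho\asymp\varepsilon^{-2}$. In contrast, $k\asymp\varepsilon^{-\log4/\log(1/(1-\alpha))}$, and this exponent is unbounded as $\alpha\to0$.

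2. **The boundary case occurs naturally.** Example 13 of [1] is $Q(w)=|w|_a\,4^{-|w|}$, where $|w|_a$ counts the letters $a$. Here $s=1/2$ and $\ell(n)\asymp\sqrt n$. Thus $n_0\asymp\varepsilon^{-2}$ and $n_\rho\asymp\varepsilon^{-2}\log^2(1/\varepsilon)$, whereas $\sqrt k/\varepsilon^2\gtrsim\varepsilon^{-5/2}$.

3. **The earlier bound needs a correction.** Take uniform letters and a geometric length with continuation probability $2^{-1/4}$. Then $s=4/5$ and $\ell\asymp1$, so $n_\rho\asymp\varepsilon^{-5}/\log(1/\varepsilon)$. But $k\asymp\varepsilon^{-4}$, so the bound stated in [1] is $\widetilde O(\varepsilon^{-4})$, which no tolerant tester achieves. For proportional thresholds, the finite-domain tester of [7] uses $\widetilde O(k/\varepsilon^2)$ samples. For every rational reference with $s>0$, our estimate of $\tau$ gives $k\gtrsim\varepsilon^{-s/(1-s)}$. Theorem 15 therefore improves this corrected bound by a power of $1/\varepsilon$ whenever $s>0$.

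4. **Every depth occurs.** Take the rules $X_0\to a\mid b$ and $X_i\to X_iX_i\mid X_{i-1}X_{i-1}$, each with probability $1/2$. With start symbol $X_d$, $d\ge1$, testing requires $\exp(\Theta(\varepsilon^{-2^d}))$ samples. Criticality alone does not cause this. The grammar $X\to XX\mid a$ with equal probabilities is critical but thin. It has $Q(a^n)\asymp n^{-3/2}$, so $s=2/3$ and $n_\rho=\varepsilon^{-3+o(1)}$.

## 7 Conclusion and Future Work

For a rational reference, the Zipf exponent and the profile determine the sample complexity up to constants. For a context-free reference, the depth decides between polynomial and exponential cost, and we have found the exponent in both cases.

### Future Work

1. Our constants depend on the reference. Their optimal dependence on the number of states and the expected length remains open.
2. For signed automata and grammars of depth zero, we have not determined the factor $\varepsilon^{o(1)}$.
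3. Which functions occur as profiles? In view of Example 7, one may ask whether every profile has order $n^a(\log n)^b$.

## References

[1] S. Agarwal, S. Singh and A. Thakkar. Identity testing for stochastic languages. arXiv:2508.03826, 2025.

[2] S. Agarwal, A. A. Faizi, S. Singh and A. Thakkar. From transformers to weighted automata: towards the verification of large language models. arXiv:2610.04569, 2026.

[3] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing* 24, 2015.

[6] V. V. Bochkarev and E. Yu. Lerner. Zipf and non-Zipf laws for homogeneous Markov chain. arXiv:1207.1872, 2012.

[7] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

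[8] B. Conrad and M. Mitzenmacher. Power laws for monkeys typing randomly: the case of unequal probabilities. *IEEE Transactions on Information Theory* 50, 2004.

[9] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[10] K. J. Falconer. The Hausdorff dimension of self-affine fractals. *Mathematical Proceedings of the Cambridge Philosophical Society* 103, 1988.

[11] D.-J. Feng and K.-S. Lau. The pressure function for products of non-negative matrices. *Mathematical Research Letters* 9, 2002.

[12] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[13] L. Ilie. On a conjecture about slender context-free languages. *Theoretical Computer Science* 132, 1994.

[14] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64, 2018.

[15] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

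[16] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46, 2017.

[17] J. Varney and I. D. Morris. On marginal growth rates of matrix products. arXiv:2209.00449, 2022.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 2016.

[19] X. Zhang. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

## Appendix: Supplementary Proofs

### Proof of Lemma 12

We use two standard results [9]. By Jackson's theorem, an $M$-Lipschitz function on an interval of length $l$ is within $O(Ml/K)$ of a polynomial of degree at most $K$. By Bernstein's growth inequality, such a polynomial, if bounded by $1$ on $[-1,1]$, is bounded by $(2|\zeta|+1)^K$ at every $\zeta\in\mathbb C$.

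Put $f(x)=(\nu-x)_+$, $\Delta=\sqrt{\nu K}+K$ and $t=|x-\nu|/\Delta$. Then
$$Kx\le(1+t)\Delta^2,\qquad\Delta^2\le4\nu K^3.\tag{13}$$
Fix an absolute constant $b\ge1$ such that $(16(1+2v))^2e^{-v/8}\le e^{-1}$ for all $v\ge b$. All constants in this proof are absolute.

*The polynomial.* There is a polynomial $r$ of degree at most $K$ with $|r(x)-f(x)|\lesssim\sqrt{\nu/K}$ whenever $x\ge0$ and $t\le2b$. If $\nu\ge K$, apply Jackson's theorem to $f$. If $\nu<K$, apply it to the $2\sqrt\nu$-Lipschitz function $y\mapsto f(y^2)$ on $y^2\le(1+4b)K$. Then take the even part and substitute $x=y^2$.

Since $f$ vanishes on $[\nu,\nu+\Delta]$, we have $|r|\lesssim\sqrt\nu$ there. Hence $|r|\lesssim\sqrt\nu\,(8(1+t))^K$ on the complex circle of radius $(1+t)\Delta$ about $x$.

Replace the powers in $r$ by falling factorials to obtain $\widetilde r$, so that $\mathbb E\widetilde r(X)=r(x)$. The Poisson–Charlier expansion, Cauchy's estimate, $j!\le K^j$ and (13) give
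$$\mathbb E\widetilde r(X)^2=\sum_{j=0}^K\frac{x^j\,r^{(j)}(x)^2}{j!}\lesssim(K+1)\,\nu\,(8(1+t))^{2K}.$$

*The estimator.* Set
$$\psi(X,X')=\begin{cases}\nu-X,&X'<\nu-b\Delta,\\ 0,&X'>\nu+b\Delta,\\ \widetilde r(X),&\text{otherwise.}\end{cases}$$
By the preceding bound and (13), each of the three expressions estimates $f(x)$ with mean squared error $O(\nu(16(1+t))^{2K})$.

Call the first choice *wrong* if $x>\nu$, the second if $x<\nu$, and the third if $t>2b$. A wrong choice forces $|X'-x|\ge v\Delta$, where $v=\max\{b,t/2\}$. By (13), $x+v\Delta\le4v\Delta^2/K$. The Poisson tail bound [4] shows that a wrong choice has probability at most
$$2\exp\Big(-\frac{v^2\Delta^2}{2(x+v\Delta)}\Big)\le2e^{-vK/8}.$$
The choice is independent of $X$. By the definition of $b$, wrong choices contribute $O(\nu e^{-K})$ to the mean squared error. They therefore contribute $O(\sqrt{\nu/K})$ to the bias.

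When it is not wrong, the first choice is unbiased with variance at most $\nu$, and the second is exact. The third then has bias $O(\sqrt{\nu/K})$ and mean squared error $O(\nu(16(1+2b))^{2K})$. Both claims follow for a large enough $C_0$. ∎

### Proof of Proposition 14

We first construct the priors.

**Lemma 17.** For $0<\eta\le1/4$ and every integer $K\ge1$ there are symmetric random variables $V_0,V_1\in[-K,K]$ whose moments agree up to order $2K+2$, and which satisfy
$$\mathbb E|V_0|\le7\eta^2,\qquad\mathbb E|V_1|\ge\eta/2,\qquad\mathbb EV_0^2=\mathbb EV_1^2\le7\eta^2.$$

*Proof.* Let $\omega(y)=y(y-\eta^2)(1-4y)\prod_{j=1}^K(1-y/j^2)$. For $x\in\{0,\eta,\frac12,1,\dots,K\}$ put $c_x=1/\omega'(x^2)$. Lagrange interpolation gives $\sum_xc_xx^{2i}=0$ for $0\le i\le K+1$.

The product over $j$ lies in $[1/2,1]$ when $0\le y\le1/4$. For $1\le k\le K$,
$$\prod_{j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(K-k)!\,(K+k)!}{2\,(K!)^2}\ge\frac12.$$
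Hence $c_0=-\eta^{-2}$, $c_\eta\ge\eta^{-2}$, $|c_{1/2}|\le11$ and $|c_k|\le k^{-4}$. The negative and positive parts of $(c_x)$ have the same mass, which lies between $\eta^{-2}$ and $\eta^{-2}+13\le2\eta^{-2}$.

Let $|V_0|$ follow the normalized negative part and $|V_1|$ the normalized positive part, and attach fair signs. The stated bounds follow by summation. ∎

Now let $K=\lceil2\log_2n\rceil$, $H=H_{1/2}(T)$ and $S=\{w:Q(w)\ge1/T\}$. Put $\eta=\rho/60$, $c=\eta/32$ and $\gamma=2\varepsilon/(\eta H)$. Then
$$\gamma\le\frac1{16\sqrt T},\qquad\gamma|S|\le H,\qquad\gamma H\le1.$$
Under hypothesis $i\in\{0,1\}$, draw independent copies $V^{(w)}$ of $V_i$ and set
$$p(w)=\big(\sqrt{Q(w)}+\gamma V^{(w)}\big)^2\quad(w\in S),\qquad p(w)=Q(w)\quad(w\notin S).$$
Let $P=p/\|p\|_1$.

*The distances are separated.* On $S$ we have $p-Q=2\gamma\sqrt Q\,V+\gamma^2V^2$. Lemma 17 and the symmetry of $V$ give
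$$\mathbb E_0\|p-Q\|_1\le21\eta^2\gamma H,\qquad\mathbb E_1\|p-Q\|_1\ge\eta\gamma H,\qquad0\le\mathbb E_i\|p\|_1-1\le7\eta^2\gamma H.$$
Both norms have variance at most $8\gamma^2+2\gamma^4K^2|S|$. This is $o(\gamma^2H^2)$ uniformly in $\varepsilon$, because $H\to\infty$ and $\gamma K^2\to0$.

Since $\|P-p\|_1=|\|p\|_1-1|$, each of the following holds with probability $1-o(1)$:

- Under hypothesis $0$, $\|P-Q\|_1\le29\eta^2\gamma H\le\rho\varepsilon$.
- Under hypothesis $1$, $\|P-Q\|_1\ge(\eta-8\eta^2)\gamma H\ge\varepsilon$.
- Under either hypothesis, $\|p\|_1\ge0.9$.

*The samples are indistinguishable.* Given $p$, observe independent counts $\operatorname{Poi}(np(w))$. Fix $w\in S$ and put
$$\Lambda=n\big(\sqrt{Q(w)}+\gamma K\big)^2,\qquad Y=\frac{np(w)-\Lambda}{\sqrt\Lambda}.$$
Then $|Y|\le4\sqrt n\,\gamma K\le\sqrt K/4$. As $Y$ is quadratic in $V^{(w)}$, its first $K$ moments agree under the two hypotheses.

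Let $\mathcal L_0$ and $\mathcal L_1$ be the two laws of the count of $w$. We use the identity
$$\sum_k\frac{\operatorname{Poi}_x(k)\operatorname{Poi}_{x'}(k)}{\operatorname{Poi}_\Lambda(k)}=e^{(x-\Lambda)(x'-\Lambda)/\Lambda}.$$
Together with Cauchy–Schwarz, it gives
$$\|\mathcal L_0-\mathcal L_1\|_1^2\le\sum_{j>K}\frac{(\mathbb E_0Y^j-\mathbb E_1Y^j)^2}{j!}\le4\sum_{j>K}(e/16)^j\le4\cdot4^{-K}.$$
The counts of different strings are independent under each hypothesis, and $|S|\le T$. So the two joint laws have total variation distance at most $T2^{-K}=o(1)$.

Listing the observed strings in random order gives $\operatorname{Poi}(n\|p\|_1)$ independent samples from $P$. There are at least $n/2$ of them with probability $1-o(1)$. A tester using at most $n/2$ samples would thus identify the hypothesis with probability $0.8-o(1)$, a contradiction. ∎
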